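# How much a power-law network helps in finding a connected community

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an unknown connected set $S$ of $k$ nodes in a known network, where each node reports an independent $N(\mu,1)$ signal if it lies in $S$ and an $N(0,1)$ signal otherwise. Chiang, Lam, Liu and Poor analyzed Steiner-tree algorithms for this problem on homogeneous networks. We determine what can be achieved on Chung–Lu graphs with known expected degrees and degree exponent $\beta\in(2,3)$.

Suppose that $n^\kappa\le k\le n^{1-\kappa}$ for a fixed $\kappa>0$, and that $\mu\to\infty$ with $\mu\le\sqrt{\log n}/(\log\log n)^2$. If a detector may output
$$n\exp\Big(-\frac{4-\beta}{3-\beta}\cdot\frac{\mu^2}{2}-s\mu\Big)$$
nodes, then the minimax fraction of $S$ that it misses converges to a limit $\Psi(s)\in(0,1)$. This limit is the value of an optimal-barrier problem for a Gaussian random walk, and an $n^{1+o(1)}$-time algorithm attains it. The prize-collecting Steiner tree with log-$p$-value prizes and any uniform edge cost is suboptimal in the exponent: in place of $(4-\beta)/(3-\beta)>2$, it achieves at most $\beta-1<2$.

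## 1 Introduction

In a protein interaction network, an experiment gives a noisy score for each protein, and the proteins of interest are expected to form a connected subgraph. A standard method is to turn the scores into prizes and solve a prize-collecting Steiner tree problem (Dittrich et al., 2008).

Chiang et al. (2013) gave a theoretical account of this method. On homogeneous graphs, such as Kleinberg's small world, they show that it recovers all but $\epsilon k$ members when $\mu$ is a large constant (their Proposition 5.1). Without the network, an output of size $\Omega(n)$ is needed (their Theorem 5.3).

For power-law graphs they give a negative result: with bounded signals, the network does not help a detector whose output has size $O(k)$ (their Proposition 4.8). That proof hides $S$ in one star. It therefore says nothing about communities or outputs larger than the maximum degree, which is $O(\sqrt n)$. We ask how large the output must really be with Gaussian signals, and whether Steiner trees achieve that size.

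**Our results.** Put $c_\beta=(4-\beta)/(3-\beta)$. The following hold for worst-case communities, with $k$ and $\mu$ in the ranges given in the abstract.

1. *A lower bound.* Any detector that recovers a fixed fraction of $S$ must output $n\exp(-c_\beta\mu^2/2-O(\mu))$ nodes. As a consequence, for constant $\mu$, an output of size $o(n)$ recovers only $o(k)$ members.
2. *A matching algorithm and a limit law.* A rule that scores short paths, with corrections for expected degree, matches the lower bound. The match includes the $O(\mu)$ term and the limiting miss rate (Theorem 3.1).
3. *A gap for Steiner trees.* With the best uniform edge cost, the Steiner-tree estimator still needs $n\exp(-(\beta-1+o(1))\mu^2/2)$ nodes (Theorem 4.1).

To interpret these exponents, suppose that we ignore the network, measure every node $r$ times, and threshold the averages. Recovering a fixed fraction of $S$ then costs $n\exp(-r\mu^2/2+O(\mu))$ false positives. In this sense, one measurement together with the network is worth exactly $c_\beta$ measurements. At $\beta=2.5$ it is worth 3, and the Steiner tree extracts at most $1.5$.

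**Related work.** Testing for an anomalous path or cluster has been studied on lattices and trees (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018) and under conductance assumptions (Qian and Saligrama, 2014). Arias-Castro and Grimmett (2013) analyze tests based on percolation clusters. Chitra et al. (2021) study the size bias of maximum likelihood estimators of structured anomalies. Degree bias is known empirically, and degree corrections are used in practice (Erten et al., 2011; Tuncbag et al., 2016). We know of no earlier matching bounds on the output size for power-law graphs.

The number $c_\beta$ is known from site percolation. If each node of a power-law graph is kept with small probability $p$, the giant cluster has about $np^{c_\beta}$ nodes (Cohen et al., 2002; Radicchi and Castellano, 2015). Taking $p=e^{-\mu^2/2}$ suggests our leading term, but gives no bound on general detectors.

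Our lower bound borrows three tools: layers of increasing degree (Chung and Lu, 2002), conditioning on a spine under a size-biased law (Lyons et al., 1995), and the change-of-measure inequality used in coding converses (see Polyanskiy et al., 2010).

**Organization.** Section 2 defines the model. Sections 3 and 4 state the results, and the appendices prove them.

## 2 Model and definitions

### 2.1 The power-law graph

Fix $\beta\in(2,3)$ and put $\tau=\beta-2$, so that $c_\beta=1+1/(1-\tau)$. The node set is $[n]=\{1,\dots,n\}$, and node $v$ has *weight*
$$w_v=\min\{(n/v)^{1/(1+\tau)},\sqrt n\}.$$
The edges of $G$ are independent. For a fixed $c_0\ge1$, their probabilities satisfy
$$\frac{w_uw_v}{c_0n}\le p_{uv}\le \frac{c_0w_uw_v}{n}.$$
This includes Chung and Lu's model with any expected degrees within constant factors of the $w_v$.

### 2.2 Signals and detectors

A *community* is a set $S$ of $k$ nodes that induces a connected subgraph. It may depend on $G$, but it is chosen before the noise. The signals are $X_v=Z_v+\mu\mathbf 1\{v\in S\}$, where the $Z_v$ are independent $N(0,1)$ variables. A *detector* is a possibly randomized rule that knows $G$, the weights and all parameters, and maps the signals to a set $\hat S$.

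**Definition 2.1** (Minimax miss rate)**.** *Let*
$$R_\mu(G,m)=\inf_{\hat S:\,|\hat S|\le m}\ \max_S\ \frac{\mathrm E|S\setminus\hat S|}{k},$$
*where the maximum is over communities and is $0$ if there are none.*

Throughout, $n^\kappa\le k\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1/2]$. Unless stated otherwise,
$$\mu\to\infty,\qquad \mu\le\frac{\sqrt{\log n}}{(\log\log n)^2}.\tag{1}$$
The growth of $\mu$ may be arbitrarily slow. We write "whp" for "with probability $1-o(1)$" and $\Phi$ for the standard normal cdf. The log-likelihood ratio of a signal $z$ is $\ell(z)=\mu z-\mu^2/2$.

### 2.3 A barrier problem

Let $W_j=\zeta_0+\dots+\zeta_j$, where the $\zeta_i$ are independent $N(0,1)$ variables. Let $\lambda_j=(1-\tau)\tau^{j-1}$ for $j\ge1$.

**Definition 2.2** (Barrier function)**.** *For $s\in\mathbb R$, let*
$$\Psi(s)=\sup\Big\{\Pr[W_j\le b_j\text{ for all }j\ge1]\ :\ \sum_{j\ge1}\lambda_jb_j\le s\Big\},$$
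*where $(b_j)$ ranges over real sequences for which the series converges absolutely.*

**Lemma 2.3.** *The function $\Psi$ is nondecreasing and $1$-Lipschitz, and it takes values in $(0,1)$. It tends to $0$ at $-\infty$ and to $1$ at $+\infty$.*

## 3 The optimal miss rate

Fix $s\in\mathbb R$ and let $m=n\exp(-c_\beta\mu^2/2-s\mu)$. By (1), $m=n^{1-o(1)}$.

**Theorem 3.1.** *In the model of Section 2, under (1), $R_\mu(G,m)\to\Psi(s)$ in probability.*

We first describe the detector. Put
$$x^*=\frac{\mu^2}{2(1-\tau)},\qquad L=\Big\lceil\frac{2\log\mu}{\log(1/\tau)}\Big\rceil,\qquad \bar x=2Lx^*.$$
Call $v$ *heavy* if $\log w_v>\bar x$ and *light* otherwise. Let $x(v)=\min\{\log w_v,\bar x\}$. A simple path $v_0,\dots,v_j$ is *admissible* if $1\le j\le L$ and $v_0,\dots,v_{j-1}$ are light. Its *score* is
$$\sum_{i=0}^j\ell(X_{v_i})+\tau x(v_j)-(1-\tau)\sum_{i=1}^{j-1}x(v_i).$$
A path is thus rewarded for ending at a hub and charged for passing through one.

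**The path detector.** Select every heavy node. Also select the first node $v_0$ of every admissible path whose score is at least $\log(n/m)+\sqrt\mu$. Output the selected set if it has at most $m$ nodes, and the empty set otherwise.

**Proposition 3.2.** *Under (1), whp $G$ is such that the path detector takes $n^{1+o(1)}$ arithmetic operations and satisfies $\mathrm E|S\setminus\hat S|\le(\Psi(s)+o(1))k$ uniformly over communities $S$.*

**Proposition 3.3.** *Under (1), $\liminf_n \mathrm E\,R_\mu(G,m)\ge\Psi(s)$.*

Both proofs use the same identity. Given reals $x_1,x_2,\dots$, put $y_j=\mu^{-1}\sum_{i=1}^j(x_i-x^*)$, so that $y_0=0$. We have $(1-\tau)x^*=\mu^2/2$ and $\mu^2/2+x^*=c_\beta\mu^2/2$. Hence, for $j\ge1$,
$$\sum_{i=0}^j\ell(\mu+\zeta_i)+\tau x_j-(1-\tau)\sum_{i=1}^{j-1}x_i=\frac{c_\beta\mu^2}2+\mu\big(W_j-(y_{j-1}-\tau y_j)\big).\tag{2}$$
Choosing the weights along a path in $S$ therefore amounts to choosing a barrier $y_{j-1}-\tau y_j$ for the walk. The $\lambda$-weighted sum of this barrier telescopes, which is the source of the constraint in Definition 2.2.

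**Corollary 3.4.** *(i) Under (1), for each fixed $\rho\in(0,1)$, the least $m'$ with $R_\mu(G,m')\le\rho$ is whp $n\exp(-c_\beta\mu^2/2+O(\mu))$.*

*(ii) If $\mu_0>0$ is a constant and $m'=o(n)$, then $R_{\mu_0}(G,m')\to1$ in probability.*

## 4 A lower bound for the Steiner-tree estimator

**Definition 4.1** (Steiner-tree estimator)**.** *Give node $v$ the prize $g(v)=-\log(1-\Phi(X_v))$. A* Steiner solution *with edge cost $\omega\ge0$ is a connected set $A$ that maximizes $\sum_{v\in A}g(v)-\omega(|A|-1)$.*

This is the estimator of Proposition 5.1 of Chiang et al. (2013), with the edge cost left free.

**Theorem 4.2.** *Under (1), there is a set $S=S(G)$ for which the following holds whp over the graph and the signals. The set $S$ is a community, and for all $\omega\ge0$ simultaneously, every Steiner solution $A$ satisfies*
$$|A\cap S|=o(k)\qquad\text{or}\qquad|A|\ge n\exp\big(-(\beta-1)\mu^2/2-2\mu^{3/2}\big).$$

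The bound holds even if the Steiner problem is solved exactly and $\omega$ is tuned with hindsight. Appendix B shows that a rule that looks at one edge at a time already has a better exponent. The theorem does not address degree-dependent costs.

# A Basic facts

We use the estimate
$$\sum_{v\le r}w_v=O\big(n(r/n)^{\tau/(1+\tau)}\big),\qquad1\le r\le n.\tag{3}$$
Put $\delta=\kappa(1-\tau)/4$ and $k_0=\lfloor k/\log n\rfloor$. We call $[k_0]$ the *core*. Note that $w_k\ge n^{\kappa/2}$ and
$$kw_k^2/n=\min\{(n/k)^{(1-\tau)/(1+\tau)},k\}\ge n^{2\delta}.\tag{4}$$

**Lemma A.1.** *The following hold whp.*

*(i) Every node $v$ has degree at most $w_v\log^2n$. Consequently, every set of $k$ nodes has total degree $n^{1-\Omega(1)}$.*

*(ii) The core is connected, and every node of weight at least $w_kn^{-\delta}$ has a neighbor in it.*

*Proof.* The expected degree of $v$ is $O(w_v)$, so (i) follows from a Chernoff bound and (3). By (4), the core contains an Erdős–Rényi graph on $k_0$ nodes with mean degree $n^{\Omega(1)}$, which is connected whp. Also by (4), a node of weight at least $w_kn^{-\delta}$ has no neighbor in the core with probability $\exp(-\Omega(n^\delta/\log n))$. A union bound gives (ii). □

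*Proof of Lemma 2.3.* Monotonicity is clear. Lowering every $b_j$ by $\epsilon$ has the same effect as shifting $\zeta_0$ by $\epsilon$, which changes any probability by at most $\epsilon$. This gives the Lipschitz bound.

If the walk stays below a feasible barrier, then
$$\sum_j\lambda_jW_j=\zeta_0+\sum_{i\ge1}\tau^{i-1}\zeta_i\le s.$$
Hence $\Psi(s)\le\Phi(s/\sigma)$, where $\sigma^2=1+1/(1-\tau^2)$.

The barrier $b_j=j+s-1/(1-\tau)$ is feasible. The variable $\sup_{j\ge1}(W_j-j)$ is the sum of $\zeta_0$ and an independent, almost surely finite variable. So the walk stays below this barrier with positive probability, and this probability tends to $1$ as $s\to\infty$. □

# B Warmup: a rule that looks at one edge

Fix $C>0$. Select both endpoints of every edge whose two signals exceed $\mu-C$.

Every member of $S$ has a neighbor in $S$, so it is missed with probability at most $2\Phi(-C)$. The graph has $O(n)$ edges in expectation. Edges disjoint from $S$ therefore contribute $O(ne^{-(\mu-C)^2})$ nodes in expectation. The other edges contribute $n^{1-\Omega(1)}$ nodes whp, by Lemma A.1(i).

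This rule is thus worth two measurements. Longer paths raise its worth to $2+\tau+\tau^2+\dots=c_\beta$.

# C Proof of Proposition 3.2

Under Lemma A.1(i), light nodes have degree at most $\Delta=e^{\bar x}\log^2n$. By (1),
$$\Delta^L=\exp\big(O(\mu^2\log^2\mu+\log\mu\,\log\log n)\big)=n^{o(1)}.$$
There are therefore $n^{1+o(1)}$ admissible paths, and enumerating them gives the running time. It remains to bound the size of the selected set and the probability of missing a member.

**The size of the selected set.** There are at most $r=ne^{-(1+\tau)\bar x}=o(m)$ heavy nodes.

If an admissible path meets $S$, we can trace it back from its first node in $S$ through light nodes. By Lemma A.1(i), at most $k+n^{1-\Omega(1)}L\Delta^L=o(m)$ nodes start such a path.

Every other selected node belongs to the set $U_0$ of nodes that start a path passing the threshold when $X$ is replaced by $Z$. This set does not depend on $S$. Splitting the following sum at $r$ and using (3), we obtain
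$$\sum_vw_ve^{\tau x(v)}\le e^{\tau\bar x}\sum_{v\le r}w_v+\sum_{v>r}\frac nv=O(n\bar x).$$
The left side also bounds $\sum_{v\text{ light}}w_v^{1+\tau}$. Since $\mathrm E\,e^{\ell(Z_v)}=1$, the expected sum of $e^{\text{score}}$ over admissible paths of length $j$, computed with $Z$, is at most
$$\Big(\frac{c_0}n\Big)^j\Big(\sum_vw_v\Big)\Big(\sum_{v\text{ light}}w_v^{1+\tau}\Big)^{j-1}\Big(\sum_vw_ve^{\tau x(v)}\Big)\le n(C\bar x)^j$$
for a constant $C$. Summing over $j\le L$ gives $ne^{O(\log^2\mu)}$. Hence
$$\mathrm E|U_0|\le m\,e^{-\sqrt\mu+O(\log^2\mu)}=o(m).$$
By Markov's inequality, whp $G$ satisfies $\Pr[|U_0|>m/2\mid G]=o(1)$. For such $G$, the selected set has more than $m$ nodes with probability $o(1)$, uniformly in $S$.

**The probability of missing a member.** Fix $G$, $S$ and a light node $v_0\in S$. We claim that $S$ contains an admissible path $v_0,\dots,v_J$ such that either $v_J$ is heavy or $J=L$.

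If some heavy node is within distance $L$ of $v_0$ in $G[S]$, take a shortest path to a nearest one. Otherwise the ball of radius $L-1$ about $v_0$ in $G[S]$ has $n^{o(1)}<k$ nodes. Then some node of $S$ is at distance exactly $L$, and we take a shortest path to it.

The path does not depend on the noise. Put $\zeta_i=Z_{v_i}$ and $x_i=x(v_i)$ for $i\le J$, and extend $(\zeta_i)$ by independent normal variables. Define
$$b_j=s+\mu^{-1/2}+\begin{cases}y_{j-1}-\tau y_j,&j\le J,\\ j\sqrt\mu,&j>J.\end{cases}$$
If $v_0$ is not selected, then (2), applied to each initial segment of the path, gives $W_j\le b_j$ for all $1\le j\le J$. The probability that $W_j>b_j$ for some $j>J$ is $o(1)$, uniformly in $J$. By telescoping,
$$\sum_j\lambda_jb_j=s+\mu^{-1/2}+\tau^J\Big[\Big(J+\frac1{1-\tau}\Big)\sqrt\mu-(1-\tau)y_J\Big].$$
Recall that all $x_i\ge0$. There are two cases.

- If $v_J$ is heavy, then $x_J=2Lx^*$. So $(1-\tau)y_J\ge L\mu/2$, and the bracket is negative for large $\mu$.
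- If $J=L$, then $(1-\tau)y_J\ge-L\mu/2$ and $\tau^J\le\mu^{-2}$. So the last term is at most $O(L/\mu)$.

In both cases $\sum_j\lambda_jb_j\le s+o(1)$. By Lemma 2.3, $v_0$ is missed with probability at most $\Psi(s)+o(1)$. Summing over $S$ proves the proposition. □

# D Proof of Proposition 3.3

We build $S$ from many copies of a small tree, each attached to the core. Almost all nodes of the tree are leaves, and the weights along each leaf-to-root path encode a nearly optimal barrier.

The tree must branch, because otherwise its paths to the core could outweigh its leaves. On the other hand, branches near a leaf can reveal it. We therefore leave an unbranched stretch above each group of leaves. The main step is to show that the likelihood ratio for a leaf is then controlled by the path scores in (2).

Fix a small $\epsilon>0$. All constants below may depend on $\epsilon$ and are fixed before $n\to\infty$.

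## D.1 The barrier, the layers and the tree

**The barrier.** Fix $\theta$ with $1<\theta<\min\{1/\tau,1+\delta\}$. By Lemma 2.3, there is a barrier with $\sum_j\lambda_jb_j\le s-3\epsilon$ that the walk stays below with probability at least $\Psi(s)-4\epsilon$.

Replace $b_j$ by $\theta^j$ for all $j>J_0$. If the constant $J_0$ is large enough, the new barrier satisfies $s':=\sum_j\lambda_jb_j\le s-2\epsilon$, and the event
$$\mathcal B=\{W_j\le b_j\text{ for }1\le j\le J_0,\ \ W_j\le b_j-j^2\text{ for }j>J_0\}$$
has probability at least $\Psi(s)-5\epsilon$.

Put $y_j=\sum_{l\ge0}\tau^l(b_{j+1+l}-s')$. Then
$$y_0=0,\qquad y_{j-1}-\tau y_j=b_j-s'.\tag{5}$$
Let $\xi_i=y_i-y_{i-1}$. For $i>J_0$ we have $\xi_i=(\theta-1)\theta^i/(1-\tau\theta)$. Set $x_0=0$, and $x_i=x^*+\mu\xi_i$ for $i\ge1$. The $y_j$ are then those that appear in (2).

**The layers.** Let $H$ be the largest index with $x_H\le(1-\delta)\log w_k$. Then $H\to\infty$ and $H=O(\log\log n)$. For large $n$, we have $0\le x_i\le(1-\delta)\log w_k$ for all $i\le H$. Since $x_{H+1}\le\theta x_H$,
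$$e^{x_H}\ge w_k^{1-2\delta}\ge w_kn^{-\delta}.\tag{6}$$
For $0\le i\le H$, define the disjoint layers
$$V_i=\{v:\ k<v\le ne^{-(1+\tau)x_i},\ \ v\equiv2^i \pmod{2^{i+1}}\}.$$
Nodes in $V_i$ have weight at least $e^{x_i}$. Since $nw_k^{-(1+\tau)}\ge k$, we have, uniformly in $i$,
$$N_i:=|V_i|=(1+o(1))2^{-i-1}ne^{-(1+\tau)x_i},\qquad N_{\min}:=\min_iN_i\ge kn^{\Omega(1)}.\tag{7}$$

Let $q_i=e^{x_i+x_{i+1}}/(c_0n)$. Form $G'\subseteq G$ by keeping each edge $uv$ between $V_i$ and $V_{i+1}$ with probability $q_i/p_{uv}$, and deleting all other edges. In $G'$, pairs between $V_i$ and $V_{i+1}$ are joined independently with probability $q_i$. Moreover,
$$\log(N_iq_i)=x_{i+1}-\tau x_i+O(i+1),\qquad\log(N_{i+1}q_i)=x_i-\tau x_{i+1}+O(i+1).\tag{8}$$

**The tree.** For $i\ge1$, put $\eta_i=\xi_{i+1}-\tau\xi_i$ and $\alpha_i=e^{1+i-\eta_i}$. For $i>J_0$, $\eta_i$ is a positive constant times $\theta^i$, so $\sum_i\alpha_i<\infty$. The sequence defined by $\bar f_0=1$ and $\bar f_i=\alpha_i(1+\bar f_{i-1})$ therefore tends to $0$. Choose a constant $J_1\ge2$ with
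$$\bar f_{J_1}+4\sum_{i>J_1}\alpha_i\le\epsilon,\tag{9}$$
and then an integer $t\ge(J_1+1)/\epsilon$.

Let $\mathcal T$ be the rooted tree with its root at level $H$ and its leaves at level $0$, in which

- nodes at level $1$ have $t$ children;
- nodes at levels $2,\dots,J_1$ have one child;
- nodes at higher levels have two children.

Then $|\mathcal T|=(\log n)^{O(1)}$. The leaves form a fraction at least $t/(t+J_1+1)\ge1-\epsilon$ of its nodes.

A *placement* is an injection $\varphi$ from the nodes of $\mathcal T$ that maps level $i$ into $V_i$. It is an *embedding* if it maps every edge to an edge of $G'$. We write $N_u=N_i$ for a node $u$ at level $i$, and $q_e=q_i$ for an edge $e$ between levels $i$ and $i+1$.

Fix any leaf $o$. The path $o=o_0,o_1,\dots,o_H$ to the root is the *spine*. A *side node* is a node off the spine whose parent is on the spine. There are $t-1$ side nodes at level $0$, and one at each of the levels $J_1,\dots,H-1$.

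## D.2 The overlap of two placements

Fix a placement $\varphi$ and numbers $r_u\ge0$ for $u\in\mathcal T$. Given another placement $\varphi'$, call a node or edge of $\mathcal T$ *shared* if its image under $\varphi$ belongs to the tree $\varphi'(\mathcal T)$. Put
$$\mathrm{ov}(\varphi')=\prod_{u\text{ shared}}r_u\prod_{e\text{ shared}}q_e^{-1}.$$
For $u$ at level $i<H$, define recursively
$$a_u=\frac{2t\,r_u}{N_iq_i},\qquad F_u=a_u\prod_{u'\text{ child of }u}(1+F_{u'}).$$
Thus $F_u$ is the sum of $\prod_{u'\in K}a_{u'}$ over all subtrees $K$ whose highest node is $u$. Finally, let
$$\Gamma=\frac{2|\mathcal T|}{N_{\min}}\sum_{u\in\mathcal T}r_u\prod_{u'\text{ child of }u}(1+F_{u'}).$$

**Lemma D.1.** *For a uniformly random placement $\varphi'$,*
$$\mathrm E\big[\mathrm{ov}(\varphi')\mathbf 1\{\text{some node is shared}\}\big]\le e^\Gamma-1,\tag{10}$$
$$N_0\,\mathrm E\big[\mathrm{ov}(\varphi')\mathbf 1\{\varphi'(o)=\varphi(o)\}\big]\le e^\Gamma\prod_{u\text{ side}}(1+F_u)\ \sum_{j=0}^H\frac{2^{j+1}\prod_{i\le j}r_{o_i}}{\prod_{i<j}N_{i+1}q_i}.\tag{11}$$

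*Proof.* A *piece* is a pair $(K,\pi)$, where $K$ is a nonempty subtree of $\mathcal T$ and $\pi:K\to\mathcal T$ is an injection that preserves levels and edges. Its *mass* is
$$\prod_{u\in K}\frac{2r_u}{N_u}\prod_{e\in K}q_e^{-1}.$$

Each $\varphi'$ determines a family of pieces: the components of the forest of shared nodes and edges, each with $\pi=\varphi'^{-1}\circ\varphi$. Specifying this family prescribes one value of $\varphi'$ for each shared node. Since $|\mathcal T|\le N_{\min}/2$, a given family arises with probability at most $\prod_{u\text{ shared}}2/N_u$. Its contribution to $\mathrm E\,\mathrm{ov}(\varphi')$ is therefore at most the product of the masses of its pieces.

For a given $K$, there are at most $|\mathcal T|$ choices for the image of its highest node and at most $t$ choices for each further node. Pair each further node with the edge to its parent. This shows that the total mass of all pieces is at most $\Gamma$. The sum of the products of masses over all families, including the empty one, is then at most $e^\Gamma$. This proves (10).

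If $\varphi'(o)=\varphi(o)$, then one piece contains $o$ and has $\pi(o)=o$. Its highest node is some $o_j$, and $\pi$ fixes $o_0,\dots,o_j$. These nodes and the edges between them contribute $N_0^{-1}$ times the $j$th summand in (11). The rest of the piece consists of subtrees whose highest nodes are side nodes. Summing over these subtrees and their images gives at most $\prod_{u\text{ side}}(1+F_u)$. The other pieces contribute at most $e^\Gamma$. □

**The case $r_u\equiv1$.** By (8), $\max_ua_u=e^{-\Omega(\mu^2)}\le2^{-t}$. Induction on the level gives $F_u\le1$, so by (7),
$$\Gamma=O(|\mathcal T|^2/N_{\min})=o(1/k).\tag{12}$$
Put $I(\varphi)=\prod_e q_e^{-1}\mathbf 1\{\varphi(e)\in G'\}$, and let $M=M(G')$ be the average of $I(\varphi)$ over all placements. Then $\mathrm EM=1$ and $\mathrm E[I(\varphi)I(\varphi')]=\mathrm{ov}(\varphi')$. So (10) gives $\mathrm EM^2\le e^\Gamma$, and hence
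$$\mathrm E|M-1|=o(1).\tag{13}$$

## D.3 Locating a leaf of one planted tree

Define a law $Q$ as follows. Draw a uniform placement $\varphi$, draw $G'$ independently, and add the edges of $\varphi(\mathcal T)$ to $G'$. Let $Y=Z+\mu\mathbf 1_{\varphi(\mathcal T)}$.

**Lemma D.2.** *Uniformly over randomized rules that map $(G',Y)$ to a set $\hat S'$ of at most $m$ nodes,*
$$Q[\varphi(o)\notin\hat S']\ge\Psi(s)-6\epsilon-o(1).$$

*Proof.* Let $P$ be the law of three independent objects: the graph $G'$ without added edges, pure noise $Y$, and a uniform node $v\in V_0$. Under $Q$, put $v=\varphi(o)$. The density of $(G',Y,v)$ under $Q$ with respect to $P$ is
$$\Lambda=N_0\,\mathrm E_{\varphi'}\Big[\mathbf 1\{\varphi'(o)=v\}\,I(\varphi')\prod_{u\in\mathcal T}e^{\ell(Y_{\varphi'(u)})}\Big].$$
Let $\Lambda_0=\exp(c_\beta\mu^2/2+\mu(s-\epsilon))$. Since $P[v\in\hat S']\le m/N_0$,
$$Q[v\in\hat S']\le Q[\Lambda>\Lambda_0]+\Lambda_0m/N_0=Q[\Lambda>\Lambda_0]+O(e^{-\epsilon\mu}).\tag{14}$$

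Work under $Q$, and condition on $\varphi$ and on the signals on its image. Unshared nodes and edges contribute independent factors of mean one to $\Lambda$. So the conditional mean of $\Lambda$ is the left side of (11), with
$$r_u=\exp(\mu^2/2+\mu Z_{\varphi(u)}).$$
We bound the three factors on the right side of (11).

*Step 1: the side branches.* We use moments of order $1/\mu$. Let $f_i=\mathrm E\,F_u^{1/\mu}$ for $u$ at level $i$. For a leaf, (8) gives
$$\log a_u=-\tau x^*+\mu(Z_{\varphi(u)}-\xi_1)+O(1),$$
so $f_0=o(1)$. At level $i\ge1$, it gives
$$\log a_u=\mu(Z_{\varphi(u)}-\eta_i)+O(i+1),$$
so $\mathrm E\,a_u^{1/\mu}\le\alpha_i$ for all such $i$ once $\mu$ is large.

Let $d_i$ be the number of children of a node at level $i$. Independence and the inequality $(1+F)^{1/\mu}\le1+F^{1/\mu}$ yield
$$f_i\le\alpha_i(1+f_{i-1})^{d_i}.$$
Since $(1+f_0)^t\le2$, we get $f_i\le\bar f_i$ for $i\le J_1$. By (9) and induction, $f_i\le4\alpha_i$ for $i>J_1$. Thus $\sup_if_i=O(1)$, and
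$$\mathrm E\sum_{u\text{ side}}F_u^{1/\mu}\le\epsilon+o(1).$$
With probability at least $1-\epsilon-o(1)$, this sum is at most $1$. In that case $\sum_{u\text{ side}}F_u\le1$, so $\prod_{u\text{ side}}(1+F_u)\le e$.

*Step 2: the other pieces.* By Markov's inequality and a union bound, whp every $F_u$ is at most $(|\mathcal T|\log n)^\mu$. Also, whp every $Z_{\varphi(u)}$ is at most $\log\log n$. By (1), all the $F_u$ and $r_u$ are then at most $n^{o(1)}$. Hence $\Gamma=o(1)$ by (7).

*Step 3: the spine.* Put $\zeta_i=Z_{\varphi(o_i)}$, and extend this sequence beyond $H$ by independent normal variables. By (8), (2) and (5), the $j$th summand in (11) equals
$$\exp\big(c_\beta\mu^2/2+\mu(s'+W_j-b_j)+O(j^2)\big),\qquad j\ge1.$$
On $\mathcal B$, these terms sum to $O(e^{c_\beta\mu^2/2+\mu s'})$. The term with $j=0$ is $2e^{\mu^2/2+\mu\zeta_0}$, which is whp smaller.

Combine the three steps and recall that $s'\le s-2\epsilon$. With probability at least $\Psi(s)-6\epsilon-o(1)$, the conditional mean of $\Lambda$ is $O(\Lambda_0e^{-\epsilon\mu})$. The conditional Markov inequality gives
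$$Q[\Lambda\le\Lambda_0]\ge\Psi(s)-6\epsilon-o(1).$$
Together with (14), this proves the lemma. □

## D.4 From one tree to a community

Return to the original law of $(G,G')$. By (13), embeddings exist whp; when none exists, we use arbitrary placements instead. Let $\nu=\lfloor(k-k_0)/|\mathcal T|\rfloor$. Given $G'$, draw independent uniform embeddings $\varphi_1,\dots,\varphi_\nu$. Let $U$ be the union of their images, and put
$$S=U\cup[\,k-|U|\,].$$
The layers avoid $[k]$, so $|S|=k$. The set $S$ contains the core. By (6) and Lemma A.1(ii), it is whp connected.

Let $\mathcal D$ be the event that the first tree is disjoint from all the others. Given $G'$, a uniform embedding has density $I/M$ with respect to a uniform placement. So (10) and (12) give
$$\Pr[\mathcal D^c]\le\Pr[M<1/2]+4\nu\cdot o(1/k)=o(1).$$

Given any detector, define a rule $\hat S'$ on input $(G',Y)$ as follows.

- *Step 1.* Sample $G$ and $\varphi_2,\dots,\varphi_\nu$ from their conditional law given $G'$.
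- *Step 2.* Let $U'$ be the union of these images, and put $S'=U'\cup[\,k-|\mathcal T|-|U'|\,]$.
- *Step 3.* Run the detector on $G$ with the signals $Y+\mu\mathbf 1_{S'}$.

If $Y=Z+\mu\mathbf 1_{\varphi_1(\mathcal T)}$, then on $\mathcal D$ this reproduces the detector's true input.

Under $Q$, the graph $G'$ has density $M$ with respect to its original law, and $\varphi$ is conditionally a uniform embedding. By (13), the law of $(G',\varphi_1)$ is therefore within total variation distance $o(1)$ of the law of $(G',\varphi)$ under $Q$. Lemma D.2 now gives
$$\Pr[\mathcal D\text{ and }\varphi_1(o)\notin\hat S]\ge\Psi(s)-6\epsilon-o(1).$$

The same bound holds for every tree and every leaf. There are at least $(1-\epsilon-o(1))k$ such pairs, and the pairs whose events occur give distinct missed nodes. Thus
$$\mathrm E|S\setminus\hat S|\ge(\Psi(s)-7\epsilon-o(1))k.$$
Given $G$, the set $S$ is independent of the noise, and it is whp a community. For each $G$, choose a detector whose worst-case miss rate is within $\epsilon$ of $R_\mu(G,m)$. We obtain $\mathrm E\,R_\mu(G,m)\ge\Psi(s)-8\epsilon-o(1)$. Since $\epsilon$ was arbitrary, the proposition follows. □

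# E Proofs of Theorem 3.1 and Corollary 3.4

Write $R=R_\mu(G,m)\in[0,1]$. Proposition 3.2 gives $\mathrm E(R-\Psi(s))_+\to0$. Proposition 3.3 then gives $\mathrm E(\Psi(s)-R)_+\to0$. This proves Theorem 3.1.

For Corollary 3.4(i), apply the theorem at two points $s_1,s_2$ with $\Psi(s_1)<\rho<\Psi(s_2)$.

For (ii), fix $s$, and let $\mu\to\infty$ so slowly that (1) holds and $m'\le m$. Multiply signals of strength $\mu$ by $\mu_0/\mu$, and add independent Gaussian noise of variance $1-\mu_0^2/\mu^2$. The resulting signals have strength $\mu_0$. Hence $R_{\mu_0}(G,m')\ge R_\mu(G,m)$, and the right side tends to $\Psi(s)$ in probability. Finally, let $s\to\infty$. □

# F Proof of Theorem 4.2

We first construct $S$, and then treat large and small edge costs separately.

Call $v>n/2$ *pendant* if it has exactly one neighbor and that neighbor lies in the core. A node $v>n/2$ has expected degree $O(1)$, and all its edge probabilities are $o(1)$. So it is pendant with probability $\Omega(k_0w_k/n)$.

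For two such nodes $v$ and $v'$, the probability that both are pendant is the product of their individual probabilities divided by $1-p_{vv'}=1-O(1/n)$. By Chebyshev's inequality, whp there are $\Omega(k_0w_k)\gg k$ pendant nodes. Let $S$ consist of the core and $k-k_0$ of them. By Lemma A.1(ii), $S$ is whp a community.

Put $\omega_0=\mu^2/2+\mu^{3/2}$. None of the events below depends on $\omega$.

**Case 1: $\omega>\omega_0$.** A Steiner solution with at least two nodes contains no pendant node of prize less than $\omega$, since deleting that node would improve the objective.

As $z\to\infty$, we have $-\log(1-\Phi(z))=z^2/2+O(\log z)$. So a member of $S$ has prize at least $\omega_0$ with probability $o(1)$, and whp only $o(k)$ members do. Therefore $|A\cap S|\le k_0+o(k)=o(k)$.

**Case 2: $\omega\le\omega_0$.** We show that hubs collect enough prize from noise alone to pay for themselves. Put $D=e^{\omega_0+\mu}$ and $N=\lfloor nD^{-(1+\tau)}\rfloor=n^{1-o(1)}$.

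Nodes in $[N]$ have weight at least $D$. The graph they induce therefore contains an Erdős–Rényi graph of mean degree $\Omega(D^{1-\tau})\to\infty$. Whp it has a component $C$ with $|C|\ge N/2$.

Condition on this induced graph. Each $v>n/2$ independently has a neighbor in $C$ with probability $\Omega(ND/n)$. Also $g(v)\ge-\log(1-\Phi(Z_v))$, and the variables on the right are independent standard exponentials, independent of $G$. So whp there are
$$\Omega(NDe^{-\omega_0})=\Omega(Ne^\mu)$$
nodes $v>n/2$ that have a neighbor in $C$ and prize at least $\omega_0+1$. Together with $C$, they form a connected set whose objective value is at least $\Omega(Ne^\mu)-\omega_0N\ge N$.

Every Steiner solution $A$ therefore satisfies
$$N\le\sum_{v\in A}g(v)\le\mu^3|A|+\sum_{v\in[n]}(g(v)-\mu^3)_+.$$
The last sum has expectation at most $ne^{-\mu^3}+O(k\mu^2)=o(N)$. Hence whp $|A|\ge N/(2\mu^3)$. Since $1+\tau=\beta-1<2$, for large $n$ this is at least $n\exp(-(\beta-1)\mu^2/2-2\mu^{3/2})$. □
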